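# Minimax Exponents for the Optimization of Single-Product Threshold Controls by Random-Direction Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the best thresholds of a single-product fluid system can be learned from a record of its noise. The stock is bounded, the rates are piecewise constant, the controller may have finite memory, and some pattern of noise events resets the system. The noise is a regenerative, possibly non-Markovian perturbation of a Poisson-driven model. The long-run cost has $m\ge3$ derivatives and is strongly convex on the search set. Under explicit nondegeneracy conditions, the local minimax error after $n$ cycles decays with exponent $(m-1)/(2m-\gamma)$. Here $\gamma=\min\{\kappa,2\}$ if the sample costs are continuous in the thresholds, $\gamma=\min\{\kappa,1\}$ otherwise, and $\kappa$ is obtained from the Perron root of a finite matrix. Every $\gamma\in(0,2]$ occurs. A random-direction algorithm with a sufficiently large gain and a self-tuning difference step attains the exponent without knowing $\gamma$. For continuous costs and $\kappa<2$, the usual recursion driven by exact sample derivatives is strictly slower; for $\kappa<1$, it does not converge to the optimum.

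**Key Words.** Threshold controls, random directions, common random numbers, minimax rates, perturbation analysis.

## 1. Introduction

This paper is about the speed at which threshold controls can be optimized. Hedging points and promotion triggers are usually tuned by running a production system against simulated or recorded noise. We ask what accuracy a record of given length permits when the noise is not known to be Markovian, and which algorithm delivers that accuracy.

We start with the background. Akella and Kumar (Ref. 1) and Bielecki and Kumar (Ref. 2) proved that one threshold is optimal for a single unreliable machine. Zhang, Yin, and Boukas (Ref. 3) solved a model with marketing decisions and a reliable machine. For systems without closed-form solutions, Yan, Yin, and Lou (Ref. 4) tuned thresholds by stochastic approximation and infinitesimal perturbation analysis (IPA); see Ref. 5 for IPA in general hybrid systems. In Ref. 6, our starting point, Yin, Zhang, Yan, and Boukas replaced IPA by the random-direction differences of Spall (Ref. 7), used common random numbers, and dropped the Markov assumption. They obtained the error scale $n^{-1/3}$. They did not address whether this is the best possible scale, or whether giving up IPA costs accuracy.

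The general theory offers three rates for three times differentiable costs. Independent simulations give $n^{-1/3}$. Common random numbers typically give $n^{-2/5}$ when the sample cost has jumps, and $n^{-1/2}$ when it is Lipschitz in mean square, in which case differences match IPA (Refs. 8–11). L'Ecuyer and Yin (Ref. 9) and Dai (Ref. 11) convert any known variance exponent into a rate. Minimax bounds are available for methods that see only noisy function values (Refs. 12–14). An analogue of the exponent $2/5$ is minimax in binary response models (Ref. 15). Work on differentiable simulation shows that exact derivatives can be much noisier than differences (Refs. 16–18), and heavy-tailed sensitivities were observed in chaotic systems in Ref. 19.

For threshold controls, the three classical rates turn out to be points of a continuum. Each switch at a threshold multiplies a small discrepancy between two simulations by a ratio of velocities. A discrepancy of size $\delta$ then grows to order one with probability roughly $\delta^\kappa$. The index $\kappa$ is of the kind found by Kesten for random linear recursions (Refs. 20–22); a similar index governs two-point motions of stochastic flows (Ref. 23). For the single-product systems of Section 2, under the convexity and nondegeneracy conditions of Section 3, we prove the following.

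(a) A random-direction algorithm attains the exponent $(m-1)/(2m-\gamma)$, which is $2/(6-\gamma)$ under the smoothness assumed in Ref. 6. It chooses its own difference step.

(b) No estimator has a better exponent uniformly over small regenerative perturbations of the given Poisson-driven model. This holds even if it knows the dynamics and sees the entire noise record.

(c) For continuous costs with $1<\kappa<2$, IPA is unbiased near the optimum, yet the usual IPA recursion is slower than the algorithm in (a). For $\kappa<1$, that recursion does not converge to the optimum.

These statements concern exponents, that is, rates up to arbitrarily small powers of $n$. To our knowledge, the identification of $\gamma$, the adaptation to it, and the matching lower bound for each individual system are new.

Section 2 describes the systems and the algorithm. Section 3 contains the upper bound, the lower bound, and the comparison with IPA. Section 4 solves an example in which $\gamma$ takes every value in $(0,2]$. Section 5 discusses the scope of the results.

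## 2. Formulation

Fix an integer $m\ge3$, a bounded open convex set $O\subset\mathbb R^r$, and a compact convex set $H\subset O$. A parameter $\theta\in O$ determines finitely many levels
$$y_0(\theta)<y_1(\theta)<\cdots,\qquad y_j(\theta)=\bar y_j+b_j^\top\theta .$$
The intervals between consecutive levels are called *cells*. Their widths are bounded away from zero on $O$. Levels with $b_j=0$ represent storage limits or kinks of the cost.

The state consists of the stock $x(t)$ and a *mode* $\ell(t)$ from a finite set. The mode records the machines, the demand, and the memory of the controller. In mode $\ell$, we have $\dot x=v_\ell$, and cost accrues at rate $c_\ell(x)$, where $c_\ell\in C^m(\mathbb R)$. The following rules do not depend on $\theta$.

(i) If $v_\ell=0$, the stock rests at a level specified by $\ell$.

(ii) If $v_\ell\ne0$, the stock lies in a cell specified by $\ell$. On reaching the end of the cell, it makes a *hit*. A fixed charge depending on $\ell$ may be paid, and the mode becomes $\ell^+$. In mode $\ell^+$, the stock rests at the level just reached or moves away from it.

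(iii) The noise is a sequence of events with marks in a finite set. At a noise event, the new mode is a function of the old mode and the mark. A moving stock keeps moving in the same cell, possibly with another velocity. A resting stock stays at its level or moves away from it.

In the *reference model*, the marks $e$ arrive in independent Poisson streams with rates $\lambda_e>0$ and total rate $\lambda$. Finite-state Markov capacity and demand can be driven in this way, even when their generators depend on the control.

We assume throughout the following *reset property*. There are a nonempty word $w$ of marks, a time $T$, and a resting mode $\ell_0$ such that, if successive marks spell $w$ and no further noise event occurs, the system is in $\ell_0$ less than $T$ time units after the last mark. This holds for every $\theta\in O$, every initial state, and every spacing of the marks. A long breakdown that empties the buffer is the typical case. We also assume that all modes can be reached from $\ell_0$ and that at least one is moving.

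**Example 2.1.** Take the marketing-production model of Ref. 6 with a two-state machine and a finite backlog limit. The price changes at $\theta_1$, and $\theta_2>\theta_1$ is a hedging point. The capacity exceeds both positive demand rates. The transition rates of the demand are positive, and the upward rate differs between the two prices. The word $w$ consists of a failure and a drop in demand.

Start the system in $\ell_0$. Cut the noise record when $w$ has first been followed by $T$ units of silence, and repeat. Each piece is a *cycle*
$$\xi=(e_1,\dots,e_N;\ s_1,\dots,s_N),$$
where $s_i$ is the gap preceding the $i$th noise event. Its duration is $\tau=s_1+\dots+s_N+T$. The cuts do not depend on $\theta$. For given marks $\mathbf e$, the gaps range over the open set
$$\Xi_{\mathbf e}=\{s\in(0,\infty)^N:\ s_{i+1}<T\text{ whenever }i<N\text{ and }e_1\cdots e_i\text{ ends in }w\}.$$
The reference law $P_0$ of a cycle has density $f_0=\lambda_{e_1}\cdots\lambda_{e_N}\exp(-\lambda\tau)$.

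Let $Y(\theta,\xi)$ be the cost of a cycle and $\nu$ its number of hits. Put $L=1+N+\tau$. Between two hits not separated by a noise event, the stock crosses a whole cell. Hence
$$\nu\le CL,\qquad |Y|\le CL. \tag{1}$$
Here and below, $C$ and $c$ denote positive constants that may change from line to line. Under $P_0$, the variable $L$ has an exponential tail, since the reset pattern has a fixed positive probability in each time interval of length $T+1$.

We allow any noise whose cycles $\xi_1,\xi_2,\dots$ are i.i.d. with some law $P$. Within a cycle, the dependence is arbitrary. The long-run average cost is $J_P(\theta)/E_P\tau$, where
$$J_P(\theta)=E_PY(\theta,\xi).$$
So the task is to minimize $J_P$ over $H$.

To define the algorithm, let $\Delta_n$ be uniform on $\{-1,1\}^r$. Let $(V_n,W_n)$ take finitely many values, with $0<V_n\le1$ and
$$EW_nV_n=1,\qquad EW_nV_n^i=0\quad\text{for odd } i,\ 3\le i<m.$$
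This is the bias correction of Ref. 12; for $m=3$, take $V_n=W_n=1$. The sequences $\{\Delta_n\}$, $\{(V_n,W_n)\}$, $\{\xi_n\}$ are i.i.d. and mutually independent. Choose $\theta_1\in H$, a gain $\alpha>0$, and $\bar\delta>0$ with $H+[-\bar\delta,\bar\delta]^r\subset O$. Run each cycle twice, and set
$$Z_n=W_n\big[Y(\theta_n+\delta_nV_n\Delta_n,\xi_n)-Y(\theta_n-\delta_nV_n\Delta_n,\xi_n)\big], \tag{2a}$$
$$\theta_{n+1}=\Pi_H\Big(\theta_n-\frac{\alpha}{n}\,\frac{\Delta_nZ_n}{2\delta_n}\Big), \tag{2b}$$
$$\delta_n=\min\big\{\bar\delta,\ (S_n/n^2)^{1/(2m)}\big\},\qquad S_n=1+\sum_{k<n}Z_k^2, \tag{2c}$$
where $\Pi_H$ is the Euclidean projection. From here on, $\theta_n$ denotes the $n$th iterate. The new ingredient is (2c), which shrinks the difference step faster when the two runs tend to agree.

## 3. Asymptotic Properties of the Algorithm

We first show that (2) adapts to the variance of the differences. We then bound this variance for threshold systems, and prove that the resulting exponent is optimal. Write
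$$\rho(p)=\frac{m-1}{2m-p}.$$

### 3.1. Convergence of the Recursive Algorithm

Let $J=J_P$, and impose the following conditions.

**(A1)** $J$ has bounded continuous derivatives up to order $m$ on $O$, and $\sup_{\theta\in O}E|Y(\theta,\xi)|^6<\infty$.

**(A2)** For some $\theta^\circ\in H$ and $c_0\ge2/\alpha$, we have $(\theta-\theta^\circ)^\top\nabla J(\theta)\ge c_0|\theta-\theta^\circ|^2$ on $H$.

**(A3)** For some $p\in[0,2]$ and all $\theta,\tilde\theta$ in a ball about $\theta^\circ$,
$$E|Y(\theta,\xi)-Y(\tilde\theta,\xi)|^2\le C|\theta-\tilde\theta|^p. \tag{3}$$

**Remark 3.1.** The algorithm is not told $p$. This subsection uses no threshold structure, so it applies to any simulation model with i.i.d. replications.

**Theorem 3.1.** Under (A1)–(A3),
$$E|\theta_n-\theta^\circ|^2\le Cn^{-2\rho(p)},$$
where $C$ depends only on the algorithm and on the constants and the radius in the assumptions. Moreover, $n^\rho|\theta_n-\theta^\circ|\to0$ w.p.1 for every $\rho<\rho(p)$.

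**Proof.** Let $E_n$ denote conditional expectation given the first $n-1$ steps. Put
$$\mathcal E_n=|\theta_n-\theta^\circ|^2,\qquad u=1-1/m,\qquad \bar S_n=ES_n+\sqrt n .$$
Then $\bar S_n$ is increasing, $\bar S_n\le Cn$, and $\bar S_n^u\ge n^{1/3}$. Taylor's formula gives
$$E_n[\Delta_nZ_n/(2\delta_n)]=\nabla J(\theta_n)+O(\delta_n^{m-1}).$$
Since $\Pi_H$ is nonexpansive, (A2) and Young's inequality yield
$$E_n\mathcal E_{n+1}\le(1-2/n)\mathcal E_n+Cn^{-2}G_n,\qquad G_n=n\delta_n^{2m-2}+E_nZ_n^2/\delta_n^2. \tag{4}$$

By Jensen's inequality,
$$\sum_{k\le n}kE\delta_k^{2m-2}\le\sum_{k\le n}k(\bar S_k/k^2)^u\le Cn^{2/m}\bar S_n^u.$$
For the second part of $G_k$, use $\delta_k^{-2}\le\bar\delta^{-2}+k^{2/m}S_k^{-1/m}$. As in the analysis of adaptive gradient methods (Ref. 24),
$$\sum_{k\le n}\frac{Z_k^2}{S_k^{1/m}}
=\sum_{k\le n}\frac{S_{k+1}-S_k}{S_{k+1}^{1/m}}+\sum_{k\le n}Z_k^2\big(S_k^{-1/m}-S_{k+1}^{-1/m}\big)
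\le\frac{S_{n+1}^u}{u}+\max_{k\le n}Z_k^2 .$$
The sixth moments give $E\max_{k\le n}Z_k^2\le Cn^{1/3}\le C\bar S_n^u$. Also $\bar S_{n+1}\le Cn^{2/m}\bar S_{n+1}^u$. Therefore
$$\sum_{k\le n}EG_k\le Cn^{2/m}\bar S_{n+1}^u. \tag{5}$$
Multiply (4) by $n(n-1)$, take expectations, and sum. The sum telescopes, and (5) gives
$$E\mathcal E_n\le C(\bar S_n/n^2)^u. \tag{6}$$

It remains to bound $\bar S_n$. If a point in (2a) lies outside the ball of (A3), then $\delta_n$ or $\mathcal E_n$ exceeds a fixed constant. Thus, in all cases,
$$E_nZ_n^2\le C(\delta_n^p+\mathcal E_n).$$
Since $p/(2m)\le u$, it follows from (6) that $EZ_n^2\le C(\bar S_n/n^2)^{p/(2m)}$. Summing,
$$\bar S_n\le1+\sqrt n+Cn^{1-p/m}\bar S_n^{\,p/(2m)}.$$
Hence $\bar S_n\le Cn^{(2m-2p)/(2m-p)}$, because this exponent is at least $1/2$. Substitution in (6) proves the first assertion.

The right side of (5) is now $O(n^{2-2\rho(p)})$. For $0\le\rho<\rho(p)$, summation over dyadic ranges gives $\sum_kk^{2\rho-2}EG_k<\infty$. By (4), $n^{2\rho}\mathcal E_n$ is a nonnegative supermartingale up to terms with summable expectations, so it converges w.p.1. Its mean tends to zero, so the limit is zero. □

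### 3.2. Rate of Convergence

We now return to threshold systems. Write $J_0$ and $E_0$ for the cost and expectation under $P_0$, and assume the following for the rest of Section 3.

**(B)** $J_0$ has bounded continuous derivatives up to order $m$ on $O$. On $H$, it satisfies $\nabla^2J_0\ge2c_0I$ with $c_0>0$, and its minimizer $\theta^*$ is an interior point. The gain satisfies $\alpha\ge2/c_0$.

For $\eta>0$, let
$$\mathcal P_\eta=\big\{P:\ |dP/dP_0-1|\le\eta,\ \ \|J_P-J_0\|_{C^m(O)}\le\eta\big\}.$$
We always take $\eta$ so small that, for $P\in\mathcal P_\eta$, we have $\nabla^2J_P\ge c_0I$ on $H$ and the minimizer $\theta_P$ is interior. Then $|\theta_P-\theta^*|\le C\eta$.

The *itinerary* of a path is its ordered list of hits and marked noise events. It determines the successive modes. A *tie* occurs when a noise event coincides with a hit; for fixed $\theta$, ties have probability zero. For a fixed itinerary, all event times and the stock positions at those times are affine in $(\theta,s)$.

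Suppose that the $k$th hit occurs at time $\sigma_k$ and level $j_k$, from mode $\ell_k$. Define the multipliers
$$a(\ell)=v_{\ell^+}/v_\ell,\qquad a_k=a(\ell_k).$$
Between hits $k$ and $k+1$, the gradient $\nabla_\theta x(t)$ is a constant vector $D_k$. The vector $D_0$ is the gradient of the level of $\ell_0$, and
$$\nabla\sigma_k=(b_{j_k}-D_{k-1})/v_{\ell_k},\qquad D_k=b_{j_k}+a_k(D_{k-1}-b_{j_k}). \tag{7}$$
These are the usual IPA equations (Ref. 5). Put $\sigma_0=0$, $\sigma_{\nu+1}=\tau$, $\zeta_{\nu+1}=0$, and
$$\zeta_k=\frac{c_{\ell_k}(y_{j_k})-c_{\ell_k^+}(y_{j_k})}{v_{\ell_k}},\qquad
g_k=\int_{\sigma_k}^{\sigma_{k+1}}c'_{\ell(t)}(x(t))\,dt-\zeta_{k+1}.$$
In the absence of ties, differentiation gives
$$\nabla Y=\sum_{k=0}^\nu g_kD_k+\sum_{k=1}^\nu\zeta_kb_{j_k}. \tag{8}$$
In particular, $|\nabla Y|\le CLM$, where $M=M(\theta)=1+\max_{k\le\nu}|D_k|$.

Run the reference model forever. Then $\{\ell_k\}_{k\ge1}$ is a Markov chain on the moving modes. Its transition matrix $Q(\theta)$ is continuous in $\theta$, because ties have probability zero. For $p>0$, define
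$$Q_p(\theta)=\big(Q_{\ell\ell'}(\theta)\,|a(\ell')|^p\big)_{\ell,\ell'},\qquad
\kappa=\sup\{p>0:\ \operatorname{spr}Q_p(\theta^*)<1\}, \tag{9}$$
where spr is the spectral radius.

The spectral radius is convex in $p$, being the limit of the log-convex functions $\|Q_p^k\|_\infty^{1/k}$. Its limit as $p\downarrow0$ is less than one, because the stock eventually comes to rest and the corresponding multiplier is zero. Thus $\kappa\in(0,\infty]$, and the spectral radius is below one for $p<\kappa$ and above one for $p>\kappa$.

Call the system *continuous* if $Y(\cdot,\xi)$ is continuous on $O$ for $P_0$-almost every $\xi$. Set
$$\gamma=\begin{cases}\min\{\kappa,2\},&\text{if the system is continuous},\\ \min\{\kappa,1\},&\text{otherwise}.\end{cases} \tag{10}$$

**Theorem 3.2.** For every $p\in(0,\gamma)$, inequality (3) holds under $P_0$ in a ball $U$ about $\theta^*$. If the system is continuous and $\kappa>2$, it also holds for $p=2$.

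**Proof.** *Step 1: moments.* We claim that, for each $q\in(0,\kappa)$ and a small enough ball $U$,
$$\sup_{\theta\in U}E_0[L^2M(\theta)^q]<\infty. \tag{11}$$
Choose $q'\in(q,\kappa)$. Some power of $Q_{q'}(\theta^*)$ has norm below $1/2$, and the same holds on a ball $U$. Hence $E_0|a_{i+1}\cdots a_k|^{q'}$ decays geometrically in $k-i$, uniformly on $U$. By (7),
$$D_k=a_1\cdots a_kD_0+\sum_{i=1}^k(1-a_i)\,a_{i+1}\cdots a_k\,b_{j_i}.$$
So $E_0|D_k|^{q'}\le C$, by Minkowski's inequality if $q'\ge1$ and by subadditivity otherwise. By (1), the expectation in (11) is at most
$$\sum_{k\ge0}E_0\big[L^2(1+|D_k|)^q;\ CL\ge k\big].$$
Hölder's inequality and the exponential tail of $L$ prove (11).

*Step 2: $p<\min\{\kappa,1\}$.* Fix $q$ with $p<q<\min\{\kappa,1\}$. Run copies with parameters $\theta,\tilde\theta\in U$ on the same cycle, and put $\delta=|\tilde\theta-\theta|$.

Suppose that both copies have made exactly $k$ hits and have the same itinerary. Until one of them hits again, they share their mode, and their stocks differ by exactly $D_k^\top(\tilde\theta-\theta)$. At the stopping time when the first one hits, the other needs a known additional time of at most $C\delta(1+|D_k|)$.

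Suppose that this window contains no noise event and is shorter than the least time needed to cross a cell. Then the copies are in the same situation after hit $k+1$. Otherwise, declare a failure. Its conditional probability is at most $\min\{1,C\delta(1+|D_k|)\}$. Summing over $k\le\nu$,
$$P_0(\text{failure})\le C\delta^qE_0[LM^q]\le C\delta^q.$$

If no failure occurs, the windows have total length at most $C\delta LM$. Outside them, the cost rates differ by at most $C\delta M$. The fixed charges agree. Together with (1), this gives
$$|Y(\theta)-Y(\tilde\theta)|^2\le CL^2(\delta M)^p+CL^2\,\mathbf 1_{\{\text{failure}\}}.$$
Now (11) and Hölder's inequality give (3).

*Step 3: a continuous system, $1\le p\le2$, and $p<\kappa$.* A given cycle has finitely many possible itineraries, each valid on a convex set of parameters. By Fubini's theorem, for almost every cycle, ties occur only on a null subset of the segment from $\theta$ to $\tilde\theta$. Thus $Y$ is continuous and piecewise smooth on the segment, and
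$$|Y(\theta)-Y(\tilde\theta)|\le C\delta L\int_0^1M\big(\theta+t(\tilde\theta-\theta)\big)\,dt. \tag{12}$$
Raise (12) to the power $p$, and multiply by the bound $(CL)^{2-p}$ from (1). Jensen's inequality and (11) give (3). □

**Corollary 3.1.** For every $\rho<\rho(\gamma)$, there are $\eta>0$ and $C$ such that algorithm (2) satisfies
$$\sup_{P\in\mathcal P_\eta}E_P|\theta_n-\theta_P|^2\le Cn^{-2\rho},$$
and $n^\rho|\theta_n-\theta_P|\to0$ w.p.1 under each $P\in\mathcal P_\eta$. If the system is continuous and $\kappa>2$, the mean-square bound holds with $\rho=1/2$.

**Proof.** Choose $p\in(0,\gamma)$ with $\rho(p)>\rho$, or $p=2$ for the last assertion. For small $\eta$, the set $U$ contains a ball of fixed radius about each $\theta_P$. Since $dP/dP_0\le1+\eta$, conditions (A1)–(A3) hold uniformly with $\theta^\circ=\theta_P$. Apply Theorem 3.1. □

### 3.3. Optimality of the Rate

A lower bound must exclude systems in which amplification never starts or never affects the cost. If $\kappa<\infty$, call a mode *critical* when it belongs to an irreducible diagonal block of $Q_\kappa(\theta^*)$ with spectral radius one. Define the marginal cost of stock after hit $k$ by
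$$\Gamma_k=\sum_{i=k}^{\nu}a_{k+1}\cdots a_i\,g_i ,$$
where an empty product equals one. If $a_k\ne0$, this depends only on the path up to the next rest, so its conditional law given the past depends only on $\ell_k$. The following conditions refer to $\theta^*$ and $P_0$.

**(C1)** We have $\kappa<\infty$, and there is a critical mode $\ell_*$ with two properties. The sensitivity $D$ just after a hit from $\ell_*$ can take at least two values with positive probability, possibly at different hits. The marginal cost $\Gamma$ after such a hit is not almost surely constant.

**(C2)** Near some point $(\theta^*,s^0)$ with $s^0\in\Xi_{\mathbf e}$, the itinerary is constant on each side of a hyperplane $\psi(\theta,s)=0$ through that point. Both $\nabla_\theta\psi$ and $\nabla_s\psi$ are nonzero, and the two one-sided limits of $Y$ at the point differ.

**(C3)** $\nabla Y(\theta^*,\xi)$ is not almost surely zero.

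The system is *nondegenerate* if $\gamma=\kappa$ and (C1) holds, or $\gamma=1$ and (C2) holds, or $\gamma=2$ and (C3) holds.

**Remark 3.2.** Condition (C2) says that exchanging a hit and a noise event changes the cost. In Example 2.1, every multiplier is 0 or 1, so $\kappa=\infty$. Let a mark that raises the demand at only one price arrive just as the price threshold is crossed. Let the demand drop shortly afterward. The two orders leave different stocks in the same mode.

Now insert a short pair of machine transitions that brings each stock back to its position and mode. Since the inventory cost has nonzero slope, this changes the cost difference. Hence (C2) holds either with or without the insertion. Thus, under (B), Example 2.1 is nondegenerate with $\gamma=1$.

The lower bound changes the probabilities of rare cycles whose cost is very sensitive to $\theta$. The difficulty is to keep the expected cost smooth on all of $O$, although the sample costs are rough. The first lemma does this by transferring derivatives from the thresholds to the noise, in the spirit of the push-out method of Ref. 25.

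**Lemma 3.1.** Let $\phi$ be a $C^m$ function with compact support in $\Xi_{\mathbf e}\cap\{L\le L_0\}$, extended by zero to all other cycles. Then $\theta\mapsto E_0[\phi Y(\theta)]$ is in $C^m(O)$, and
$$\|E_0[\phi Y]\|_{C^m(O)}\le CL_0^{2m+1}\max_{|\beta|\le m}E_0|\partial_s^\beta\phi|,$$
where $C$ does not depend on $\mathbf e$, $L_0$, or $\phi$.

**Proof.** Define $Y$ for all $s\in(0,\infty)^N$ by running the system until time $\tau$. Put $F=\phi f_0$, extended by zero.

Fix an itinerary $\iota$. If the $i$th noise event finds the stock moving, let $z_i\in(0,1)$ be its relative position in its cell. If the stock is resting, let $z_i>0$ be the time since the preceding event of either kind, or since time zero.

The tie-free gap vectors with itinerary $\iota$ correspond bijectively to the points $z$ of an open set $\mathcal Z_\iota$. *This set does not depend on $\theta$.* Indeed, the only further constraints order $z_{i-1}$ and $z_i$ when both are relative positions and no hit lies between them. The part of the itinerary after the last noise event is fixed by the mode at that event.

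Each travel time is a fraction of a cell width divided by a speed, and the fraction is determined by $z$. Hence the inverse map $s_\iota(\theta,z)$ is affine in $\theta$, and its components satisfy $|\nabla_\theta s_i|\le Cs_i$. The map is triangular in $z$. Its absolute Jacobian $j_\iota(\theta)$ is a constant times a product of at most $N$ cell widths. So the $k$th derivatives of $j_\iota$ are bounded by $(CN)^kj_\iota$.

In these coordinates, the cost $Y_\iota(\theta,z)$ is a sum of fixed charges, resting costs, and integrals of $c_\ell/|v_\ell|$ between endpoints that are affine in $\theta$. Its $\theta$-derivatives up to order $m$ are bounded by $CL$. We have
$$E_0[\phi Y(\theta)]=\sum_\iota\int_{\mathcal Z_\iota}F(s_\iota(\theta,z))\,Y_\iota(\theta,z)\,j_\iota(\theta)\,dz .$$

Only finitely many itineraries and a bounded set of $z$ contribute, so we may differentiate $m$ times under the integral. Each derivative of $F(s_\iota)$ produces $N$ terms with coefficients at most $CL_0$. Changing variables back bounds the $C^m$ norm by $CL_0^{2m+1}\max_{|\beta|\le m}\int|\partial^\beta F|\,ds$. Since $|\partial^\beta f_0|=\lambda^{|\beta|}f_0$, the lemma follows. □

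Call a piece of path *$R$-regular* if its starting time and its events are at least $1/R$ apart, and every noise event that finds the stock moving finds it at least $1/R$ from all levels. Every finite tie-free piece is $R$-regular for some $R$.

**Lemma 3.2.** Assume (C1), and let $p>\kappa$ and $\epsilon>0$. There are constants $R,C,\Lambda_0$ and a ball $U$ about $\theta^*$ with the following property. For all $\theta\in U$ and $\Lambda\ge\Lambda_0$, with $P_0$-probability at least $\Lambda^{-p}$, the cycle is $R$-regular and
$$L\le C\log\Lambda,\qquad \max_{1\le i\le k\le\nu}|a_i\cdots a_k|\le\Lambda^{1+\epsilon},\qquad |\nabla Y(\theta)|\ge\Lambda. \tag{13}$$

**Proof.** We build the cycle from an opening, a sequence of excursions, and an ending.

*Excursions.* An excursion runs from just after a hit from $\ell_*$ to just after the next such hit. By (7), it acts as $D\mapsto AD+B$, where the product of multipliers $A$ and the vector $B$ depend only on its itinerary.

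By convexity, the block of $Q_p(\theta^*)$ containing $\ell_*$ has spectral radius greater than one. Hence $E_0|A|^p>1$ at $\theta^*$, the value $\infty$ being allowed. Otherwise, decomposition at returns to $\ell_*$ would give $(Q_p^k)_{\ell_*\ell_*}\le1$ for all $k$.

Say that an excursion has *type* $\iota$ if it has itinerary $\iota$, lasts less than $R$, and satisfies the inequalities of $R$-regularity strictly. Apart from a null set of noise paths, this is an open condition in $\theta$. Its probability is therefore lower semicontinuous in $\theta$. By monotone convergence, we can choose $R$, finitely many types with $A_\iota\ne0$, and numbers $\pi_\iota>0$ such that type $\iota$ has probability at least $\pi_\iota$ for all $\theta$ near $\theta^*$, and
$$\sum_\iota\pi_\iota<1<\sum_\iota\pi_\iota|A_\iota|^p .$$

Choose $q\in(0,p)$ for which the weights $\tilde\pi_\iota=\pi_\iota|A_\iota|^q$ sum to one. Convexity gives
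$$d=\sum_\iota\tilde\pi_\iota\log|A_\iota|>0.$$
Draw types $\iota_1,\iota_2,\dots$ independently from $\tilde\pi$, and put $\Phi_k=A_{\iota_1}\cdots A_{\iota_k}$. After $k$ excursions, an initial vector $D^{(0)}$ becomes
$$D^{(k)}=\Phi_k\Big(D^{(0)}+\sum_{i\le k}B_{\iota_i}/\Phi_i\Big).$$
By the strong law, $k^{-1}\log|\Phi_k|\to d$, so the series converges w.p.1. For at least one of the two values of $D^{(0)}$ supplied by (C1), the bracket has a nonzero limit with probability at least $1/2$. Fix that value.

For each $\varsigma>0$ and all large $k$, with $\tilde\pi$-probability at least $1/4$,
$$\max_{i\le k}\big|\log|\Phi_i|-id\big|\le\varsigma k,\qquad |D^{(k)}|\ge\exp(k(d-\varsigma)). \tag{14}$$
Since $\prod_i\pi_{\iota_i}=|\Phi_k|^{-q}\prod_i\tilde\pi_{\iota_i}$, the type sequences satisfying (14) have true probability at least $\frac14\exp(-qk(d+\varsigma))$. The stock never rests during these excursions, so the cycle does not end.

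*Opening.* With positive probability, the cycle reaches a hit from $\ell_*$ with the chosen value $D^{(0)}$. For a sufficiently large regularity constant, it does so along a regular path of bounded duration with probability bounded below near $\theta^*$, again by lower semicontinuity.

*Ending.* After the last excursion, consider the fresh noise up to its first complete reset pattern. It has law $P_0$, and the actual cycle ends no later. By (C1), two tie-free realizations have marginal costs $\Gamma^{(1)}\ne\Gamma^{(2)}$. Put $\omega=|\Gamma^{(1)}-\Gamma^{(2)}|$.

Choose small neighborhoods of these realizations. On the $i$th neighborhood, for $\theta$ near $\theta^*$, the path is uniformly regular and of bounded duration, and $|\Gamma-\Gamma^{(i)}|\le\omega/4$. By (7) and (8),
$$\nabla Y=G+\Gamma D^{(k)}+O(1),$$
where $G$ is determined before the ending begins. For at least one $i$, we have $|G+\Gamma^{(i)}D^{(k)}|\ge\omega|D^{(k)}|/2$. So, with conditional probability bounded below,
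$$|\nabla Y|\ge\omega|D^{(k)}|/4-C.$$

Finally, take $k=\lceil\log\Lambda/(d-2\varsigma)\rceil$, and let $R$ be the largest of the regularity constants used. By the strong Markov property, the three stages succeed with probability at least $c\exp(-qk(d+\varsigma))$. On this event, $L\le Ck$, all products of consecutive multipliers are at most $C\exp(k(d+2\varsigma))$, and $|D^{(k)}|\ge\Lambda\exp(\varsigma k)$. Since $q<p$, the assertions follow for small $\varsigma$ and large $\Lambda$. □

In what follows, an *estimator* $\hat\theta_n$ is any possibly randomized function of $\xi_1,\dots,\xi_n$. It may use the dynamics, the law $P_0$, and unlimited computation.

**Theorem 3.3.** Suppose that the system is nondegenerate. For every $\rho>\rho(\gamma)$ and every small $\eta>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{P\in\mathcal P_\eta}P\big(|\hat\theta_n-\theta_P|\ge n^{-\rho}\big)\ge\tfrac12 .$$

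**Proof.** Consider first the cases governed by (C1) and (C2). Fix $p\in(\gamma,m)$ and $\epsilon'>0$. For all large $\Lambda$, we construct $\phi$ with $0\le\phi\le1$ such that $\mu=E_0\phi$ and $I(\theta)=E_0[\phi Y(\theta)]$ satisfy
$$\mu\ge c\Lambda^{-p},\qquad |\nabla I(\theta^*)|\ge c\mu\Lambda,\qquad \|I\|_{C^m(O)}\le\mu\Lambda^{m+\epsilon'}. \tag{15}$$

*Step 1: construction under (C1).* Apply Lemma 3.2 at $\theta^*$, with $3m\epsilon<\epsilon'$. There is a compact set $\mathcal A$ of $R$-regular cycles satisfying (13), with $P_0(\mathcal A)\ge c\Lambda^{-p}$, on which one fixed component of $\nabla Y(\theta^*)$ has a fixed sign and modulus at least $\Lambda/\sqrt r$.

Put $h=\Lambda^{-1-3\epsilon}$. Change each gap of a cycle in $\mathcal A$ by at most $h$, and evaluate the affine formulas of its original itinerary. Each noise time moves by at most $Lh$. The displacement of the stock changes by at most $CLh$ at a noise event, and is multiplied by $a_k$ at hit $k$. By (13), all positions and event times therefore move by at most
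$$CL^2h\Lambda^{1+\epsilon}=CL^2\Lambda^{-2\epsilon}=o(1).$$
By regularity, these formulas describe the true perturbed path, which is $2R$-regular and has the same itinerary. In particular, the vectors $D_k$ are unchanged. Since $M\le CL\Lambda^{1+\epsilon}$, formula (8) shows that $\nabla Y(\theta^*)$ changes by at most $CL^4\Lambda^{1-\epsilon}=o(\Lambda)$.

For each $\mathbf e$, let $\phi_{\mathbf e}$ be the convolution of the indicator of $\mathcal A\cap\Xi_{\mathbf e}$ with a product mollifier of scale $h$ supported in $[-h,-h/2]^N$. This only shortens gaps, so $\phi_{\mathbf e}$ has compact support in $\Xi_{\mathbf e}$. Under these shifts, $f_0$ changes by a factor between $1$ and $\exp(\lambda Lh)\le2$. Consequently,
$$E_0\phi_{\mathbf e}\ge P_0(\mathcal A\cap\Xi_{\mathbf e}),\qquad
E_0|\partial^\beta\phi_{\mathbf e}|\le Ch^{-m}P_0(\mathcal A\cap\Xi_{\mathbf e}),\quad|\beta|\le m.$$
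The constant does not depend on $N$, since at most $m$ factors of the mollifier are differentiated.

Let $\phi=\sum_{\mathbf e}\phi_{\mathbf e}$, a finite sum. The first inequality in (15) is immediate. Lemma 3.1 gives
$$\|I\|_{C^m(O)}\le C(\log\Lambda)^{2m+1}h^{-m}\mu,$$
which implies the third. For fixed $\Lambda$, the itineraries on the support of $\phi$ do not change when $\theta$ is close enough to $\theta^*$. Hence $\nabla I(\theta^*)=E_0[\phi\nabla Y(\theta^*)]$, and the choice of $\mathcal A$ gives the second inequality.

*Step 2: construction under (C2).* Near $(\theta^*,s^0)$, write
$$Y=Y^-+(Y^+-Y^-)\mathbf 1_{\{\psi>0\}},$$
with $Y^\pm\in C^m$ and $Y^+-Y^-$ of constant nonzero sign. Take
$$\phi(s)=\chi_1(s)\,\chi_2(\Lambda\psi(\theta^*,s)),$$
where $\chi_1,\chi_2$ are fixed smooth bumps with values in $[0,1]$, $\chi_1$ has small support, and $\chi_1(s^0)=\chi_2(0)=1$. Then $\mu$ is of exact order $1/\Lambda$, and Lemma 3.1 gives $\|I\|_{C^m(O)}\le C\mu\Lambda^m$. Differentiating the moving boundary,
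$$\nabla I(\theta^*)=\frac{\nabla_\theta\psi}{|\nabla_s\psi|}\int_{\{\psi(\theta^*,s)=0\}}\chi_1\,(Y^+-Y^-)\,f_0\,d\mathcal H^{N-1}+O(1/\Lambda),$$
where $\mathcal H^{N-1}$ is surface measure. The first term is a fixed nonzero vector. Thus (15) holds.

*Step 3: two indistinguishable laws.* We use Le Cam's two-point method (Ref. 26, Chapter 2). Define
$$dP_1=[1+t(\phi-\mu)]\,dP_0,\qquad t=\mu^{-1}\Lambda^{-m-2\epsilon'}. \tag{16}$$
Since $p<m$, we have $t\to0$. Also $J_{P_1}-J_0=t(I-\mu J_0)\to0$ in $C^m(O)$. So $P_1\in\mathcal P_\eta$ for large $\Lambda$.

Both minimizers are interior and the Hessians are bounded. Therefore
$$|\theta_{P_1}-\theta^*|\ge c|\nabla J_{P_1}(\theta^*)|=ct|\nabla I(\theta^*)|\ge c\Lambda^{1-m-2\epsilon'}.$$
On the other hand,
$$E_0(dP_1/dP_0-1)^2\le t^2\mu\le C\Lambda^{p-2m-4\epsilon'}.$$

Take $\Lambda=n^{1/(2m-p)}$. The last bound is $o(1/n)$. The likelihood ratio of $n$ cycles then has second moment tending to one, so the total variation distance between $P_0^n$ and $P_1^n$ tends to zero.

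If $p$ is close to $\gamma$ and $\epsilon'$ is small, the two minimizers are more than $2n^{-\rho}$ apart for large $n$. The events of being within $n^{-\rho}$ of each are disjoint. One of the two error probabilities is therefore at least $1/2-o(1)$.

*Step 4: $\gamma=2$ and (C3).* Let $\phi$ be a fixed small bump around a tie-free cycle with $\nabla Y(\theta^*)\ne0$. Then $\nabla I(\theta^*)\ne0$, and $I$ has finite $C^m$ norm by Lemma 3.1. Use the law (16) with $t=n^{-\rho'}$, where $1/2<\rho'<\rho$, and conclude as in Step 3. □

Corollary 3.1 and Theorem 3.3 together give the main result.

**Corollary 3.2.** Suppose that (B) holds and the system is nondegenerate. Let
$$\mathcal R_n(\eta)=\inf_{\hat\theta_n}\sup_{P\in\mathcal P_\eta}\big(E_P|\hat\theta_n-\theta_P|^2\big)^{1/2}.$$
Then
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac{\log\mathcal R_n(\eta)}{\log n}
=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{\log\mathcal R_n(\eta)}{\log n}
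=-\frac{m-1}{2m-\gamma},$$
and algorithm (2) attains this exponent.

For Example 2.1 with $m=3$, the optimal exponent under (B) is thus $2/5$.

### 3.4. Comparison with IPA

Suppose that the system is continuous and $\kappa>1$. By (11) and (12), the difference quotients of $Y$ are uniformly integrable near $\theta^*$. So $\nabla Y$ is an unbiased estimate of $\nabla J_0$ there. It is natural to use it in the recursion
$$\tilde\theta_{n+1}=\Pi_H\big(\tilde\theta_n-\alpha_n\nabla Y(\tilde\theta_n,\xi_n)\big),\qquad \liminf_{n\to\infty} n\alpha_n>0. \tag{17}$$
The next result limits its speed, and applies to every finite $\kappa$.

**Theorem 3.4.** Assume (C1), and let the cycles have law $P_0$. For every $\rho\in[0,1)$ with $\rho>1-1/\kappa$,
$$P_0\big(n^\rho|\tilde\theta_n-\theta^*|\to0\big)=0.$$
In particular, if $\kappa<1$, then w.p.1 the iterates (17) do not converge to $\theta^*$.

**Proof.** On the event in question, the iterates are eventually interior, so the projection is eventually inactive. Their increments are $o(n^{-\rho})$. Hence
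$$|\nabla Y(\tilde\theta_n,\xi_n)|=o(n^{1-\rho}).$$
Apply Lemma 3.2 with $p=1/(1-\rho)>\kappa$ and $\Lambda=n^{1-\rho}$. On the same event, for all large $n$, the conditional probability that $|\nabla Y(\tilde\theta_n,\xi_n)|\ge n^{1-\rho}$ is at least $1/n$. By the conditional Borel–Cantelli lemma, this inequality holds infinitely often almost everywhere on the event. So the event is null. □

For a continuous system with $\kappa<2$,
$$\rho(\kappa)-\Big(1-\frac1\kappa\Big)=\frac{(m-\kappa)(2-\kappa)}{\kappa(2m-\kappa)}>0.$$
Under (C1), two cost evaluations per cycle therefore give a strictly better almost-sure rate than the exact derivative used in (17).

## 4. Numerical Example

A machine has capacity 2, and fails and is repaired at rate 1. The regular demand rate is 1, and unmet demand is lost. When the stock reaches $\theta+1$, a promotion raises the demand rate to 4. The promotion stops when the stock has fallen to $\theta>0$ or the machine fails. Cost accrues at rate $x$, and at rate $K$ during a stockout.

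The velocity is $1$ in regular operation, $-2$ in a promotion, and $-1$ during a repair. A long repair resets the system. At each of the three levels, exchanging a hit with a failure or a repair leads to the same state. There are no fixed charges, so the system is continuous.

**The index.** The multiplier is $-2$ when a promotion starts, and $-1/2$ when it ends at $\theta$. It is $1$ at other crossings of $\theta$, and $0$ at a stockout. If no stockout intervenes, the product of multipliers from one promotion start to the next is therefore $1$ after a completed promotion, and $-2$ after an interrupted one.

Let $f_+(x)$ and $f_-(x)$ be the probabilities of reaching $\theta+1$ before a stockout, starting in regular operation and under repair, respectively. They solve
$$f_+'=f_-'=f_+-f_-,\qquad f_-(0)=0,\qquad f_+(\theta+1)=1.$$
Thus $f_-(x)=x/(\theta+2)$ and $f_+(x)=(x+1)/(\theta+2)$. With $q=1-\exp(-1/2)$, the products $1$ and $-2$ have probabilities
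$$\pi_1=(1-q)\frac{\theta+1}{\theta+2},\qquad
\pi_2=\int_0^{1/2}\exp(-t)f_-(\theta+1-2t)\,dt=\frac{1+q(\theta-2)}{\theta+2}.$$
The index solves $\pi_1+2^\kappa\pi_2=1$. Writing $z=1/q-1\approx1.5415$ and $X=\theta+z$, we get
$$\kappa=\log_2\frac{X+2}{X-1}. \tag{18}$$

**The cost.** Count the expected crossings of a level $x$ between two promotion starts. Let $n_+(x)$ count the upcrossings and $n_-(x)$ the downcrossings under repair. Away from $\theta$, we have $n_+'=n_--n_+$, and $n_+(\theta+1)=1$. Total upcrossings and downcrossings balance.

At depth $d=\theta+1-x\in(0,1)$, the promotion crosses $x$ with probability $\exp(-d/2)$. Hence
$$n_+=3-2\exp(-d/2),\qquad n_-=3-3\exp(-d/2).$$
Below $\theta$, we have $n_+=n_-=3q$. The expected occupation density is therefore $6-\frac92\exp(-d/2)$ above $\theta$ and $6q$ below it. The expected stockout time is $3q$. Integration gives the long-run average cost
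$$\frac12\Big(X-1+\frac{K+k_0}{X}\Big),\qquad k_0=4-z-z^2\approx0.0823. \tag{19}$$
For $K>2.3$, this has a positive nondegenerate minimizer $\theta^*=\sqrt{K+k_0}-z$. So (B) holds on an interval around $\theta^*$ for a large enough gain.

**Nondegeneracy.** The mode whose hit starts a promotion is critical. By (7), the first such hit in a cycle gives $D=3$. A second one, after an interrupted promotion and no stockout, gives $D=-3$. During a repair, insert a short repair-and-failure loop that returns the stock to its position. This changes $\Gamma$ by a nonzero multiple of the duration of the loop. Hence (C1) holds, and Lemma 3.2 then gives (C3).

As $K$ increases from $2.3$ to infinity, the index (18) at $\theta^*$ decreases continuously from about $2.7$ to $0$. Every $\gamma\in(0,2]$ therefore occurs in this one system, through a change of the stockout cost alone. Table 1 is computed from (18) and (19); no simulation is involved.

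**Table 1.** Exponents for $m=3$.

| $K$ | $\theta^*$ | $\kappa$ | Minimax exponent, attained by (2) | Upper limit on the exponent of (17) |
|---|---|---|---|---|
| 3 | 0.214 | 2.313 | 0.500 | not binding |
| 6 | 0.925 | 1.607 | 0.455 | 0.378 |
| 9 | 1.472 | 1.316 | 0.427 | 0.240 |
| 25 | 3.467 | 0.806 | 0.385 | no convergence to $\theta^*$ |
| 100 | 8.463 | 0.415 | 0.358 | no convergence to $\theta^*$ |

## 5. Concluding Remarks

For the single-product systems considered here, the index (9) and the continuity of the sample cost determine the best exponent for learning the thresholds. Ref. 6 proposed random directions for their convenience. With the rule (2c), they attain that exponent.

The lower bound measures the cost of not knowing the structure of the noise. If the noise is known to be Poisson and the minimizer depends smoothly on the rates, estimating those rates gives an error of order $n^{-1/2}$. When $\gamma<2$, Theorem 3.3 shows that arbitrarily small history-dependent perturbations rule out that rate. Theorem 3.4 concerns the recursion (17) only, and makes no claim about clipped or smoothed derivatives.

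We have not determined constants or subpolynomial factors. Theorem 3.1 also covers systems with several stocks that satisfy (A1)–(A3), but the computation of $\gamma$ and Lemma 3.1 rely on a single bounded stock. For production networks, the multipliers become matrices, and the corresponding minimax exponent remains open.
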